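\documentclass[11pt]{article}
\usepackage{palatino}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\Sph{\mathbb{S}^{d-1}}
\def\calH{\mathcal{H}}
\def\calP{\mathcal{P}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\Out}{Out}

\title{Sharp Limits on the Sample Complexity Gain of Invariances for MMD Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invariance under a known group reduces the number of samples needed to estimate the Maximum Mean Discrepancy (MMD). Tahmasebi and Jegelka showed that this gain can be superlinear in the order of the group and exponential in its dimension. We determine how large it can be on the sphere $\Sph$, $d\ge3$, for the Gaussian and other dot-product kernels, over all non-transitive closed subgroups of $O(d)$. There are two limits: (1) no group gains more than a factor $O(d^4)$, and the real Clifford group attains this order when $d$ is a power of two; (2) no group of dimension at least four gains more than $O(d^2)$, and for almost all $d$ the best gain among all groups is $\Theta(d^2)$. These limits apply to every estimator and every sample size. They come from a gap theorem: in large dimension, every non-transitive group has an orbit whose eighth frame potential exceeds that of the uniform measure by a constant factor.
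\end{abstract}

\section{Introduction}

The MMD is a standard way to compare distributions in two-sample testing and generative modeling. It can be estimated at the rate $n^{-1/2}$, and this exponent is optimal \citep{tol16,tol17}. Symmetries of the data therefore act on the constant in front of the rate. In high dimensions, their effect on this constant can be large.

\citet{tj} quantified the effect for a group $G$ acting on a compact manifold. They bound the MMD error by $\sqrt{\tr(K;G)/n}$, where $\tr(K;G)$ is the trace of the kernel on invariant functions of mean zero. In most of their other results the gain is read off from the dimension and volume of the quotient, but for the MMD they observe that it depends on finer features of the action. In their Example 2, a finite rotation group of the circle multiplies the effective sample size by $|G|^{2\alpha}$ for the Sobolev kernel of order $\alpha$. In their Example 3, a translation group of a torus multiplies it by a factor exponential in $\dim G$.

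We ask how far such gains can be pushed by the best choice of group and estimator. We work with dot-product kernels on $\Sph$, a setting covered by their theorem. A transitive group leaves only one invariant distribution, so we exclude it. All other closed subgroups of $O(d)$ are allowed. Although they can have order larger than $d!$, or dimension of order $d^2$, we prove that every estimator $\tilde\mu$ satisfies
\[
\sup_{\mu\ G\text{-invariant}}\E[D_\calH(\mu,\tilde\mu)]\gtrsim\frac1{d^2\sqrt n},
\]
with a constant depending only on the kernel. Thus one invariant sample is never worth more than $O(d^4)$ ordinary samples. The exponent is sharp, and it is attained by a finite group. Groups of large dimension do much worse (Table~\ref{tab}).

\begin{table}[t]
\caption{Sample complexity gain for the MMD on $\Sph$.}\label{tab}
\vspace{0.1in}\centering
\begin{tabular}{llll}
\toprule
Non-transitive groups & Values of $d$ & Largest gain & Attained by\\
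\midrule
All (Theorem \ref{thm:four}) & $d\ge3$ & $O(d^4)$ & \\
All (Theorems \ref{thm:four}, \ref{thm:ex}) & powers of two & $\Theta(d^4)$ & real Clifford group\\
$\dim G\ge4$ (Theorem \ref{thm:two}) & all & $O(d^2)$ & \\
$\dim G\ge4$ (Theorems \ref{thm:two}, \ref{thm:ex}) & composite $d\ge6$ & $\Theta(d^2)$ & $O(a)\otimes O(b)$\\
All (Theorems \ref{thm:two}, \ref{thm:ex}) & a set of density one & $\Theta(d^2)$ & $O(a)\otimes O(b)$\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows:
\begin{itemize}
\item We prove a minimax lower bound that is uniform over all non-transitive groups and limits the gain to $O(d^4)$ (Theorem \ref{thm:four}).
\item We lower this limit to $O(d^2)$ for groups of dimension at least four, and for all groups in almost all dimensions (Theorem \ref{thm:two}).
\item We show that both limits are attained, and that the trace $\tr(K;G)$ can overstate the minimax gain by a factor of order $d^4$ (Theorem \ref{thm:ex}).
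\end{itemize}
Theorem \ref{thm:four} and the statement about almost all dimensions use the classification of finite simple groups. The bound for $\dim G\ge4$ does not.

\section{Related Work}

The closest statistical works are \citet{chen} and \citet{tj}, which give upper bounds for the MMD under a given group. Invariant MMD tests are studied by \citet{gia}. Minimax lower bounds without invariances are due to \citet{tol16,tol17} and, for general kernels, \citet{cks26}. In kernel regression, \citet{mei} find gains that are powers of $d$ for certain groups, and \citet{bietti} find gains approaching $|G|$ for large $n$. We know of no earlier polynomial limit on the MMD gain that holds for all groups.

In geometry, \citet{greenwald} and \citet{gllm} bound the diameter of $\Sph/G$ from below, the latter independently of $d$. Our reduction in Appendix \ref{app:structure} follows the outline of \citet{gllm}, in particular their dichotomy between irreducible and scalar normal subgroups. A diameter bound does not determine the MMD gain, since distant orbits can have very close kernel mean embeddings.

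A related literature asks when averages over a group reproduce low moments \emph{exactly}. \citet{gt} and \citet{tiep} classify groups whose small tensor or symmetric powers decompose as they do for a classical group. \citet{bannai} conjectured that the strength of spherical designs arising from finite groups is bounded independently of $d\ge3$; see \citet{hp}. The recent preprint \citet{first} gives a non-radial invariant of degree $O(d)$ for compact groups, and of bounded degree for symmetric groups. Our problem needs the \emph{size} of the moment discrepancy, up to a constant (see Remark \ref{rem:degree}).

The invariants of the real Clifford group were determined by Runge; we use the account of \citet{nrs}. That Clifford orbits are approximate designs is known in quantum information \citep{zkgg,gnw}, and the computation behind Theorem \ref{thm:ex}(i) is a real version of that idea. What is new is that no group does better in order of magnitude. Counting orbits of characters of unipotent subgroups, which we do in Appendix \ref{app:four}, goes back to \citet{ls}.

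\section{Preliminaries}

Let $\sigma$ be the uniform probability measure on $\Sph\subset V=\R^d$. Fix a kernel
\[
K(x,y)=\sum_{k\ge0}b_k\langle x,y\rangle^k,\qquad b_k>0,\quad\sum_kb_k<\infty,
\]
whose coefficients do not depend on $d$. Gaussian kernels of fixed bandwidth are examples. Write $\calH$ for its reproducing kernel Hilbert space. With $T_k(\mu)=\int x^{\otimes k}d\mu$, the MMD is
\[
D_\calH(\mu,\nu)^2=\sum_{k\ge1}b_k\|T_k(\mu)-T_k(\nu)\|^2 .
\]
Norms of tensors and matrices are Euclidean unless marked otherwise. Implicit constants depend only on $(b_k)$, and are absolute in statements that do not involve the kernel.

Throughout, $G$ is a closed subgroup of $O(d)$, and \emph{transitive} refers to its action on $\Sph$. Let $\calP_G$ be the set of $G$-invariant probability measures. The orbit measure $\sigma_x$ is the law of $gx$ for Haar-random $g\in G$.

\begin{definition}
The minimax risks of estimating a measure from $n$ i.i.d.\ samples, and a divergence from $n$ i.i.d.\ samples of each measure, are
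\[
R_n(G)=\inf_{\tilde\mu}\sup_{\mu\in\calP_G}\E D_\calH(\mu,\tilde\mu),\qquad
R_n'(G)=\inf_{\tilde D}\sup_{\mu,\nu\in\calP_G}\E|\tilde D-D_\calH(\mu,\nu)|.
\]
\end{definition}

The $k$-th \emph{frame potential} of $\mu$ is $\Phi_k(\mu)=\iint\langle x,y\rangle^kd\mu\,d\mu=\|T_k(\mu)\|^2$. Put $s_k=\Phi_k(\sigma)$. It vanishes for odd $k$ and equals $(k-1)!!/(d(d+2)\cdots(d+k-2))$ for even $k$. Since $\langle T_k(\mu),T_k(\sigma)\rangle=s_k$, we have
\begin{equation}\label{eq:frame}
\|T_k(\mu)-T_k(\sigma)\|^2=\Phi_k(\mu)-s_k .
\end{equation}

\begin{definition}
The $k$-th moment gap and the radius of $G$ are
\[
\Delta_k(G)=\max_{\mu\in\calP_G}\|T_k(\mu)-T_k(\sigma)\|,\qquad \rho(G)=\max_{\mu\in\calP_G}D_\calH(\mu,\sigma).
\]
\end{definition}

By convexity, both maxima are attained at orbit measures. Clearly $\rho(G)^2\ge b_k\Delta_k(G)^2$.

\section{Main Results}

We first express the risk of a given group through its radius. We then bound the radius from below over all groups, and finally give groups that attain the bounds.

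\subsection{The Risk of a Given Group}

\begin{proposition}\label{prop:risk}
For all $G$ and $n\ge1$, both $R_n(G)$ and $R_n'(G)$ lie between $\rho(G)/(16\sqrt n)$ and $2\rho(G)/\sqrt n$. This remains true if the measures are required to have densities in $\calH$.
\end{proposition}

The proof is a standard two-point argument (Appendix \ref{app:risk}). The proposition shows that, up to an absolute constant, invariance multiplies the effective sample size by
\[
\gain(G):=\rho(\{I\})^2/\rho(G)^2 .
\]
Since $b_1\le\rho(\{I\})^2\le\sum_kb_k$, we have $\gain(G)\asymp\rho(G)^{-2}$.

\subsection{Arbitrary Groups}

\begin{theorem}[Universal limit on the gain]\label{thm:four}
There are absolute constants $c>0$ and $d_0$ such that every non-transitive $G\le O(d)$ with $d\ge d_0$ satisfies
\[
\Delta_8(G)\ge c\,d^{-2}.
\]
Consequently, for all $d\ge3$, all non-transitive $G$ and all $n\ge1$,
\[
\min\{R_n(G),R_n'(G)\}\gtrsim\frac1{d^2\sqrt n}\qquad\text{and}\qquad\gain(G)\lesssim d^4 .
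\]
\end{theorem}

Since $s_8\le105d^{-4}$, the first claim gives an orbit with $\Phi_8(\sigma_x)\ge(1+c^2/105)s_8$. It also gives $\rho(G)\ge c\sqrt{b_8}\,d^{-2}$ for kernels whose nonnegative coefficients vary with $d$. The condition $d\ge3$ is necessary, because cyclic groups have unbounded gain on the circle.

\begin{remark}\label{rem:degree}
The qualitative consequence $\Delta_8(G)>0$ says that $G$ has an invariant form of degree eight that is not constant on the sphere. This is the kind of statement sought in design theory, but it does not yield the sharp gain. Given a harmonic invariant of degree $k$, the general comparison between the injective and Euclidean norms of a tensor gives only $\Delta_k\gtrsim d^{-(k-1)/2}$. That would limit the gain to $d^7$ for $k=8$ and to $d^3$ for $k=4$, whereas our limits are $d^4$ and $d^2$.
\end{remark}

\textbf{Proof sketch for Theorem \ref{thm:four}.} Suppose that $\Delta_8$ is much smaller than $d^{-2}$. Then $\Delta_4$ is much smaller than $d^{-1}$, and we show that $G$ must have an irreducible normal subgroup that is of extraspecial type or finite quasisimple. For most quasisimple groups we find $J$ subspaces of dimension $u$, permuted by $G$, with $Ju^4\ll d^4$. The uniform measure on their union has a large frame potential. Extraspecial, symplectic and unitary groups need another argument. For them we find an invariant family of projections whose traceless parts are nearly orthogonal and many of which commute. A common eigenvector of the commuting ones gives the required orbit. See Appendices \ref{app:structure} and \ref{app:four}.

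\subsection{Large Groups and Typical Dimensions}

\begin{theorem}[Quadratic limit on the gain]\label{thm:two}
There are absolute constants $c>0$ and $d_0$, and a set $\mathcal E\subset\mathbb N$ of natural density zero, with the following property. Let $G\le O(d)$ be non-transitive, and suppose that $\dim G\ge4$ or $d\notin\mathcal E$. Then $\Delta_4(G)\ge c/d$ if $d\ge d_0$. Consequently, if $d\ge3$,
\[
\min\{R_n(G),R_n'(G)\}\gtrsim\frac1{d\sqrt n}\qquad\text{and}\qquad\gain(G)\lesssim d^2 .
\]
\end{theorem}

On the torus, the gain can grow exponentially with $\dim G$. On the sphere, a gain of larger order than $d^2$ forces $\dim G\le3$.

\textbf{Proof sketch for Theorem \ref{thm:two}.} The main case is a connected simple group with highest weight $\lambda$. If $\Delta_4$ is small, the module of highest weight $2\lambda$ has dimension of order $d^2$. Weyl's formula then makes $V$ a space of tensors of bounded order for a classical group. On such a space, the energy of a highest weight vector under a random infinitesimal rotation fluctuates too much, unless the order is one. See Appendices \ref{app:structure} and \ref{app:two}.

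\subsection{Groups That Attain the Limits}

For $d=2^m$, the real Clifford group $\mathcal C_m$ is the normalizer in $O(d)$ of the group generated by $m$-fold tensor products of the real Pauli matrices and the identity. It is finite, of order $d^{O(\log d)}$. For $d=ab$, the group $O(a)\otimes O(b)$ acts on $a\times b$ matrices by left and right multiplication. It preserves rank, so it is non-transitive when $a,b\ge2$.

\begin{theorem}[Extremal groups]\label{thm:ex}
Let $d\ge3$.
\begin{itemize}
\item[(i)] If $d=2^m$, then $\gain(\mathcal C_m)\asymp d^4$, while $\tr(K;\mathcal C_m)\lesssim d^{-8}$.
\item[(ii)] If $d=ab$ with $a,b\ge2$, then $\gain(O(a)\otimes O(b))\asymp d^2$.
\item[(iii)] For comparison, the group of all $2^dd!$ signed permutations has gain of order $d$.
\end{itemize}
\end{theorem}

Since the primes have density zero, the three theorems give the following answer.

\begin{corollary}
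The supremum of $\gain(G)$ over non-transitive groups is $O(d^4)$ for all $d\ge3$. It is $\Theta(d^4)$ along the powers of two and $\Theta(d^2)$ along a set of density one.
\end{corollary}

\begin{remark}\label{rem:trace}
Let $\phi_\ell$ be orthonormal invariant eigenfunctions of $K$ spanning the invariant functions of mean zero, with eigenvalues $\kappa_\ell$. Then $D_\calH(\sigma_x,\sigma)^2=\sum_\ell\kappa_\ell\phi_\ell(x)^2$. The trace $\tr(K;G)$ is the average of this function and $\rho(G)^2$ is its maximum. The two agree in the circle and torus examples of \citet{tj}, but they differ by a factor of order at least $d^4$ for $\mathcal C_m$. So their Theorem 4, read as a uniform bound over invariant measures with density in $\calH$, needs $\rho(G)^2$ in place of the trace. The trace bound does hold with an extra factor $\|d\mu/d\sigma\|_\infty^{1/2}$.
\end{remark}

\section{Conclusion}

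For dot-product kernels on spheres, symmetry saves at most a factor of order $d^4$ in MMD estimation, and at most $d^2$ in almost all dimensions. Both exponents are sharp. We have not computed the constants $c$ and $d_0$, and we have not determined the best gain in prime dimensions or in the dimensions of $\mathcal E$ other than powers of two.

\appendix

\section{Preliminaries for Proofs}

We write $C$ for absolute constants. The notation $o(\cdot)$ refers to $d\to\infty$, uniformly in the group. Enlarging $G$ can only decrease $\Delta_k$. Contracting $x^{\otimes8}$ with $I\otimes I$, which has norm $d$, gives
\begin{equation}\label{eq:contract}
\Delta_4\le d\,\Delta_8 .
\end{equation}
If $h(x)=\langle T,x^{\otimes k}\rangle$ is $G$-invariant, then $h(x)=\int h\,d\sigma_x$, so
\begin{equation}\label{eq:test}
h(x)\le\int h\,d\sigma+\Delta_k\|T\|\qquad(x\in\Sph).
\end{equation}
For a traceless symmetric matrix $A$ and a standard Gaussian vector $z$, the second and fourth moments of $\langle z,Az\rangle$ are $2\|A\|^2$ and $12\|A\|^4+48\tr A^4$. Hence
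\begin{equation}\label{eq:mom}
\int\langle x,Ax\rangle^2d\sigma\le\frac{2\|A\|^2}{d^2},\qquad\int\langle x,Ax\rangle^4d\sigma\le\frac{60\|A\|^4}{d^4}.
\end{equation}
In the next lemma, $G$ acts on matrices by conjugation, and $A'$ is an independent copy of $A$.

\begin{lemma}\label{lem:tests}
Let $x$ be any unit vector.
\begin{itemize}
\item[(a)] If $G$ permutes $J$ subspaces of dimension $u\ge1$ and $106Ju^4\le d^4$, then $\Delta_8\ge d^{-2}$.
\item[(b)] If $W$ is an invariant space of traceless symmetric matrices, with orthogonal projection $\Pi_W$, then
\[
\|\Pi_W(xx^\top)\|^2\le2\dim W/d^2+\Delta_4\sqrt{\dim W}.
\]
\item[(c)] Let $B$ be a random positive semidefinite matrix with invariant law, fixed spectrum and trace $t$. Then
\[
\big(\E(\langle x,Bx\rangle-t/d)^2\big)^{1/2}\le\sqrt2\,\|B\|/d+t\Delta_4 .
\]
\item[(d)] Let $P$ be a random orthogonal projection with invariant law and rank $\tau d$, where $0<\tau\le1/2$. Suppose that its values on some event of probability $\beta\ge960/d^2$ commute pairwise. Put $A=P-\tau I$ and $\xi=\langle A,A'\rangle/(\tau d)\in[-1,1]$. Then
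\[
\Delta_8\ge\frac{\beta}{32\,\tau\sqrt{\E\xi^4}}\;d^{-2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\mu$ be the average of the uniform measures on the $J$ unit spheres. Keeping only the pairs from the same sphere gives
\[
\Phi_8(\mu)\ge\frac{105}{Ju(u+2)(u+4)(u+6)}\ge\frac1{Ju^4}.
\]
Now use \eqref{eq:frame} and $s_8\le105d^{-4}$.

(b) Apply \eqref{eq:test} and \eqref{eq:mom} to $T=\sum_iA_i\otimes A_i$, where $(A_i)$ is an orthonormal basis of $W$.

(c) Put $A=B-(t/d)I$, $h(x)=\E\langle x,Ax\rangle^2$ and $H=\max h$. If $B=\sum_it_ie_ie_i^\top$ is a spectral decomposition, then $\langle A,A'\rangle=\sum_it_i\langle e_i,A'e_i\rangle$. Minkowski's inequality, conditionally on $B$, gives
\[
\|\E A^{\otimes2}\|^2=\E\langle A,A'\rangle^2\le t^2H.
\]
By \eqref{eq:test} and \eqref{eq:mom}, $H\le2\|B\|^2/d^2+t\Delta_4\sqrt H$. Solving for $\sqrt H$ proves the claim.

(d) Let $(e_i)$ be a common orthonormal eigenbasis of the commuting values. Each of these values satisfies $d^{-1}\sum_i\langle e_i,Ae_i\rangle^4\ge\tau(1-\tau)^4\ge\tau/16$. So $h(x)=\E\langle x,Ax\rangle^4$ is at least $\beta\tau/16$ at some $e_i$. By \eqref{eq:mom}, $\int h\,d\sigma\le60\tau^2/d^2\le\beta\tau/32$. Finally, $\|\E A^{\otimes4}\|^2=(\tau d)^4\E\xi^4$, and \eqref{eq:test} applies.
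\end{proof}

\begin{lemma}\label{lem:small}
For each fixed $d\ge3$, the infimum of $\rho(G)$ over non-transitive groups is positive.
\end{lemma}

\begin{proof}
By \citet[Theorem 4.3]{greenwald}, there is $\eta_d>0$ such that every non-transitive group has two orbits at distance at least $\eta_d$. Their orbit measures are at 1-Wasserstein distance at least $\eta_d$. The pairs of probability measures with this property form a weakly compact set. On this set $D_\calH$ is continuous, and it is positive because all $b_k>0$. So it has a positive minimum, which bounds $2\rho(G)$ from below.
\end{proof}

By Lemma \ref{lem:small} and Proposition \ref{prop:risk}, only the bounds on $\Delta_8$ and $\Delta_4$ for large $d$ need proof in Theorems \ref{thm:four} and \ref{thm:two}.

\section{Proof of Proposition \ref{prop:risk}}\label{app:risk}

The estimator $\tilde\mu=n^{-1}\sum_i\sigma_{X_i}$ is unbiased for $\mu\in\calP_G$. Therefore
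\[
\E D_\calH(\tilde\mu,\mu)^2\le\frac1n\int D_\calH(\sigma_x,\sigma)^2d\mu(x)\le\frac{\rho(G)^2}n .
\]
Together with the triangle inequality, this gives both upper bounds. It also gives the last claim of Remark \ref{rem:trace}.

For the lower bounds, fix $\pi\in\calP_G$ and $t=1/(8\sqrt n)$. Let $\nu=\sigma$ and $\mu_\pm=(\frac12\pm t)\pi+(\frac12\mp t)\sigma$. The two values $D_\calH(\mu_\pm,\sigma)$ differ by $2tD_\calH(\pi,\sigma)$. Comparison with Bernoulli laws gives
\[
\mathrm{KL}(\mu_+^{\otimes n},\mu_-^{\otimes n})\le\frac{4nt^2}{1/4-t^2}\le\frac4{15}.
\]
By Pinsker's inequality the total variation distance is below $1/2$. Le Cam's bound then gives $R_n'(G)\ge tD_\calH(\pi,\sigma)/2$. The same bound holds for $R_n(G)$, since $\tilde\mu$ yields the estimate $D_\calH(\tilde\mu,\sigma)$. Now maximize over $\pi$.

Convolving $\pi$ with the normalized kernels $(1+\langle x,y\rangle)^k$ gives invariant measures with polynomial densities that converge weakly to $\pi$. Polynomials lie in $\calH$, so the last claim follows. \qed

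\section{Groups with a Small Fourth Moment Gap}\label{app:structure}

\begin{lemma}\label{lem:conn}
There is an absolute $\epsilon_0>0$ such that the following holds for large $d$. Let $N\le O(d)$ be compact, connected, irreducible and non-transitive, with simple Lie algebra. If $G$ normalizes $N$, then $\Delta_4(G)>\epsilon_0/d$.
\end{lemma}

\begin{proof}
Replace $G$ by $GN$, and suppose that $\Delta_4\le\epsilon_0/d$ with $\epsilon_0\le1/2$. The constants below do not depend on $\epsilon_0$. The complexification $V_\C$ is $U_\lambda$ or $U_\lambda\oplus\overline{U_\lambda}$, where $U_\lambda$ is the irreducible $N$-module of highest weight $\lambda\ne0$. Let $v\in U_\lambda$ be a unit highest weight vector. Since $\bar v$ has weight $-\lambda$, the real vector $x=(v+\bar v)/\sqrt2$ has norm one.

\emph{Step 1: $U_{2\lambda}$ is large.} The matrix $A=vv^\top+\bar v\bar v^\top$ is real, symmetric and traceless, with $\|A\|^2=2$ and $\langle x,Ax\rangle=1$. Let $W$ be the span of its $G$-orbit. Then $\|\Pi_W(xx^\top)\|^2\ge1/2$, so Lemma \ref{lem:tests}(b) gives $\dim W\ge d^2/8$.

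The $N$-orbit of $A$ spans at most $2\dim U_{2\lambda}$ dimensions. The centralizer $C_G(N)$ lies in an algebra of dimension at most $4$, and $|G:NC_G(N)|\le6$. Thus $\dim W\le C\dim U_{2\lambda}$. With $\delta$ the half-sum of the positive roots, Weyl's dimension formula yields
\begin{equation}\label{eq:weyl}
\frac1C\le\frac{\dim U_{2\lambda}}{(\dim U_\lambda)^2}=\prod_{\alpha>0}\Big(1-\frac{\langle\lambda,\alpha^\vee\rangle^2}{\langle\lambda+\delta,\alpha^\vee\rangle^2}\Big).
\end{equation}

\emph{Step 2: $U_\lambda$ consists of tensors of bounded order.} Write $\lambda=\sum a_k\omega_k$ in fundamental weights. The $k$-th simple root contributes the factor $(2a_k+1)/(a_k+1)^2$ to \eqref{eq:weyl}, so $\sum a_k\le C$. Hence the rank $\ell$ tends to infinity with $d$, and $N$ is classical. Taking logarithms in \eqref{eq:weyl} also gives
\[
\sum_{\alpha>0:\ \langle\lambda,\alpha^\vee\rangle>0}\big(1+\langle\delta,\alpha^\vee\rangle\big)^{-2}\le C .
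\]
Suppose that $a_k\ne0$, in the standard numbering. The roots $\varepsilon_i-\varepsilon_j$ with $i\le k<j$ contribute $\sum(1+j-i)^{-2}$, which forces $\min(k,\ell-k)\le C$. In types $B$, $C$ and $D$ we cannot have $\ell-k\le C$. Indeed, the roots $\varepsilon_i+\varepsilon_j$ with $i<j<k$ would then contribute at least $\sum(2\ell+3-i-j)^{-2}\gtrsim\log\ell$.

Let $E$ be the natural complex module. We have shown that $U_\lambda$ is the highest component of a product of boundedly many exterior powers of $E$ and $E^*$, of total order $r\le C$. So $U_\lambda\subset(E\oplus E^*)^{\otimes r}$, and $v\in F^{\otimes r}$ for a coordinate subspace $F\subset E\oplus E^*$ of bounded dimension. If $r=1$, then $N$ is $SO(d)$, $SU(d/2)$ or $Sp(d/4)$, which are transitive. So $r\ge2$. Then some weight has at least two, and boundedly many, nonzero coordinates. Its Weyl orbit shows that $d\gtrsim\ell^2$.

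\emph{Step 3: fluctuations.} Let $\theta$ be the highest root and $X_0=i\theta^\vee$. On $E$, the operator $X_0$ has rank at most $4$ and operator norm $1$. Put $X=gX_0g^{-1}$ for Haar-random $g\in N$, and let $B=-X^2$, acting on $V$. Every automorphism of the Lie algebra preserves the orbit of $X_0$, so the law of $B$ is $G$-invariant. By the Casimir formula, $t=\tr B$ satisfies
\[
\frac td=\frac{\langle\lambda,\lambda+2\delta\rangle\,|\theta^\vee|^2}{\dim N}\gtrsim\frac1\ell .
\]
Thus $t\gtrsim\ell$. Also $\|B\|^2\le t\|B\|_{\rm op}\le r^2t$. Lemma \ref{lem:tests}(c) gives
\begin{equation}\label{eq:fluct}
\big(\E(\langle x,Bx\rangle-t/d)^2\big)^{1/2}\le(\epsilon_0+o(1))\,t/d .
\end{equation}

On the other hand, $\langle x,Bx\rangle=\|Xx\|^2\le2r^2\|X|_F\|_{\rm op}^2$. The last norm is at most a constant times the norm of a block of bounded size in the Haar matrix $g$ on $E$. By the Gram--Schmidt construction of Haar measure, this block times $\sqrt\ell$ converges in law to a centered Gaussian matrix. Such a matrix lies in any given ball around zero with positive probability. So $\langle x,Bx\rangle\le t/(2d)$ with probability at least an absolute $p_0>0$. This contradicts \eqref{eq:fluct} if $\epsilon_0<\sqrt{p_0}/2$.
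\end{proof}

Call a subgroup of $O(d)$ \emph{scalar} if its real linear span is a division algebra. A finite group is \emph{quasisimple} if it is perfect and is simple modulo its center.

\begin{proposition}\label{prop:structure}
There is an absolute $\epsilon\in(0,\epsilon_0]$ such that the following holds for large $d$. If $G$ is non-transitive and $\Delta_4(G)\le\epsilon/d$, then $\dim G\le3$, and $G$ has an irreducible normal subgroup $N$ of one of two kinds:
\begin{itemize}
\item[(E)] $Z(N)$ is scalar and $N/Z(N)$ is a finite elementary abelian $p$-group;
\item[(Q)] $N$ is finite and quasisimple.
\end{itemize}
\end{proposition}

\begin{proof}
By \eqref{eq:frame}, every $\mu\in\calP_G$ has $\Phi_4(\mu)\le(1+\epsilon^2)s_4$. We take $\epsilon\le1/100$.

\emph{Step 1: every normal subgroup is irreducible or scalar.} An invariant subspace of dimension $1\le u\le d/2$ would give $\Phi_4=3/(u(u+2))$, which is too large. So $G$ is irreducible, and it permutes the $k$ isotypic components of a normal subgroup transitively. The average of the uniform measures on their spheres has $\Phi_4=3k/(d(d+2k))$, which forces $k=1$.

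Hence the subgroup spans an algebra $M_a(\F)$, with $\F\in\{\R,\C,\mathbb H\}$, acting on $V=\F^{a\times b}$ from the left. Let $\mu$ be the law of $yz^*$ for independent uniform unit vectors $y\in\F^a$ and $z\in\F^b$. This is the uniform measure on the unit vectors that lie in the range of a minimal projection of the algebra, so it is $G$-invariant. Put $f=\dim_\R\F$. For independent copies $y,y'$ we have $\E|y^*y'|^4=(f+2)/(a(fa+2))$, and the real part of a uniform unit of $\F$ has fourth moment $3/(f(f+2))$. Therefore
\[
\frac{\Phi_4(\mu)}{s_4}=\frac{(f+2)(fab+2)}{(fa+2)(fb+2)}=1+\frac{2f(a-1)(b-1)}{(fa+2)(fb+2)} .
\]
This is at least $1.08$ if $a,b\ge2$. So $a=1$ or $b=1$, as claimed.

\emph{Step 2: the choice of $N$.} An irreducible group spans at least $d$ dimensions. A product of two scalar normal subgroups spans at most $16$, so it is scalar by Step 1. Let $\mathbb D$ be a span of largest dimension among the scalar normal subgroups. Then $R=G\cap\mathbb D$ is closed and normal, and it contains all scalar normal subgroups. In particular it contains all abelian normal subgroups.

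Let $G_1=C_G(R)$. We claim that $|G:RG_1|\le6$. If $\mathbb D$ is $\R$ or $\C$, then $|G:G_1|\le2$. If $\mathbb D=\mathbb H$, its automorphisms are inner, and a nonabelian closed subgroup of $Sp(1)$ has index at most $6$ in its normalizer. This proves the claim. It follows that $G_1$ is nonabelian, since otherwise $G_1\le R$ and $G$ would span at most $24$ dimensions. As $R\cap G_1$ is central in $G_1$, every nonabelian normal subgroup of $G$ inside $G_1$ is irreducible.

If the identity component $G_1^0$ is nonabelian, let $N$ be the product of one $G$-orbit of its simple factors. Otherwise $G_1^0\le R$, and so $\dim G=\dim R\le3$. In that case let $N$ be minimal among the nonabelian closed normal subgroups of $G$ inside $G_1$. Every smaller closed normal subgroup of $G$ lies in $R$, hence in $Z(N)$. So $N/Z(N)$ is a finite minimal normal subgroup of $G/Z(N)$. If it is abelian, (E) holds. If not, $[N,N]$ is finite by Schur's theorem and equals $N$ by minimality.

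Thus, unless (E) holds, $N=L_1\cdots L_r$ is a central product of factors permuted transitively by $G$. The factors are finite quasisimple, or connected with simple Lie algebra.

\emph{Step 3: $r=1$.} Suppose that $r\ge2$. An irreducible constituent of $V_\C$ under $N$ is a tensor product of $r$ modules of a common dimension $e\ge2$, so $e^r\le d\le2e^r$. Call $S\subset\{1,\dots,r\}$ a block if $|S|=1$ in the case $e\ge3$, or $|S|=2$ in the case $e=2$. Put $e'=e^{|S|}$. The group $\prod_{i\in S}L_i$ spans an algebra $\mathcal B_S\cong M_a(\F)$ with $a\ge\max(2,e'/2)$ and dimension at most $2e'^2$. Let $W$ be the span of the traceless symmetric elements of all the $\mathcal B_S$. It is $G$-invariant, and $\dim W\le2r^2e'^2$.

Choose at least $r/3$ disjoint blocks. Their algebras commute, so some unit vector $x$ lies in the range of a minimal projection $P_S\in\mathcal B_S$ for each of them. The matrices $A_S=P_S-I/a$ are traceless and act on different tensor factors, so they are mutually orthogonal. They satisfy $\langle x,A_Sx\rangle\ge1/2$ and $\|A_S\|^2\le2d/e'$. Lemma \ref{lem:tests}(b) gives
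\[
\frac{re'}{24d}\le\frac{4r^2e'^2}{d^2}+\frac{\sqrt2\,\epsilon\,re'}d .
\]
So $e^r\le d\le Cr\max(e,4)$. This bounds $e$, $r$ and $d$, a contradiction.

Hence $r=1$. Lemma \ref{lem:conn} rules out a connected $N$, so $G_1^0$ is abelian and $\dim G\le3$.
\end{proof}

In case (E), commutators define a nondegenerate alternating form on $N/Z(N)\cong\F_p^{2m}$. Let $\zeta$ be a primitive $p$-th root of unity. On an irreducible constituent of $V_\C$, each noncentral $g$ is conjugate to $\zeta g$ and so has trace zero. By character orthogonality the constituent has dimension $p^m$. Thus
\begin{equation}\label{eq:pp}
d\in\{p^m,2p^m\}.
\end{equation}

\section{Proof of Theorem \ref{thm:four}}\label{app:four}

We may assume that $\Delta_8\le\epsilon d^{-2}$. By \eqref{eq:contract}, Proposition \ref{prop:structure} applies. Since $d\le|N|$ in case (Q), we may discard finitely many quasisimple groups. By the classification of finite simple groups, $N$ is then $A_m$, its double cover, or a central quotient of a simply connected group of Lie type. We treat case (E) first.

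\subsection{Extraspecial type}

Suppose that $Z(N)$ spans $\C$, so that $V=\C^{p^m}$. Each noncentral $g\in N$ has $p$ eigenspaces of equal dimension. They depend only on the line spanned by $g$ in $\F_p^{2m}$. Let $P$ be the projection onto a uniformly chosen eigenspace of a uniformly chosen line. There are at least $p^{2m}$ choices, and $\tau=1/p$. The lines in a Lagrangian subspace give commuting projections, so $\beta=1/(p^m+1)$.

The matrix $A=P-\tau I$ is a complex combination of $g,\dots,g^{p-1}$. Hence $\xi=0$ for different lines, and $\xi=-1/p$ for different eigenspaces of the same line. So $\E\xi^4\le2p^{-2m}$, and Lemma \ref{lem:tests}(d) gives $\Delta_8\gtrsim d^{-2}$.

Otherwise $Z(N)=\{\pm I\}$, and $N$ is an extraspecial group of order $2^{2m+1}$. It has $4^m\pm2^m-2$ noncentral involutions, and some $2^m-2$ of them commute pairwise. Let $P=(I+g)/2$ for a uniform such involution $g$. Then $\tau=1/2$ and $\beta\gtrsim2^{-m}$. Moreover $\xi=0$ unless $g'=\pm g$, so $\E\xi^4\lesssim4^{-m}$. Lemma \ref{lem:tests}(d) applies again.

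\subsection{Two criteria for quasisimple groups}

\begin{lemma}\label{lem:crit}
In case (Q), each of the following implies $\Delta_8\ge d^{-2}$ for large $d$.
\begin{itemize}
\item[(i)] Some $H\le N$ has a submodule of dimension $u_0\ge1$ in $V_\C$, and $|\Out N|\,|N:H|\,u_0^4=o(d^4)$.
\item[(ii)] Some abelian $\Lambda\le N$ has a character $\chi$ occurring in $V_\C$ whose orbit under the normalizer of $\Lambda$ in $G$ has size $k$, and $\Lambda$ has $o(k^3)$ conjugates under $G$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Take the real and imaginary parts of the submodule, and multiply by the commutant of $N$. This gives a real subspace of dimension at most $8u_0$ that is stable under $H\,C_G(N)$. It has at most $|\Out N|\,|N:H|$ translates under $G$. Apply Lemma \ref{lem:tests}(a).

(ii) The eigenspaces of $\chi$ and $\bar\chi$ define a real subspace of dimension $u\le2d/k$. It has $J=o(k^4)$ translates, so $Ju^4=o(d^4)$. Apply Lemma \ref{lem:tests}(a).
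\end{proof}

\subsection{Alternating groups}

Here $m\to\infty$ and $|\Out N|=2$. An irreducible constituent of $V_\C$ is the restriction of an irreducible module of $S_m$ or of a double cover, or one of two conjugate halves of such a restriction. So it suffices to verify criterion (i) for that module, at the cost of constant factors.

\emph{Linear modules.} Let the module correspond to a partition $\lambda$ with Frobenius coordinates $(a_i\mid a_i')$. Build $\lambda$ by adding its first row, the rest of its first column, the rest of its second row, and so on. Pieri's rules show that the module contains a line stable under $H=\prod_iS_{a_i+1}\times S_{a_i'}$. By \citet[Theorem 2.2]{lash}, the quantity $(m-1)!/\prod_ia_i!\,a_i'!$ is at most $\chi_\lambda(1)^{1+o(1)}$, uniformly in $\lambda$. Since $m\le d+1$, the index of $H$ is at most $d^{2+o(1)}$. So criterion (i) holds with $u_0=1$.

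\emph{Spin modules.} We use Schur's classification \citep{hh}. The modules are labeled by partitions $\lambda_1>\dots>\lambda_l>0$ of $m$, and have dimension $u_0M/\Pi$, where
\[
u_0=2^{\lfloor(m-l)/2\rfloor},\qquad M=\frac{m!}{\prod_i\lambda_i!},\qquad\Pi=\prod_{i<j}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}.
\]
The preimage of $\prod_iS_{\lambda_i}$ has index $M$. The restriction to it contains a product of basic spin modules, of dimension $u_0$.

Suppose that $l\ge2$. Then $M\ge m$, and
\[
M=\prod_j\binom{\lambda_1+\dots+\lambda_j}{\lambda_j}\ge\prod_jj^{\lambda_j}.
\]
For fixed $i$, the factors of $\Pi$ multiply to at most $\prod_{s=1}^{\lambda_i-1}\frac{\lambda_i+s}{\lambda_i-s}\le4^{\lambda_i}$. So the factors with $i\ge16$ contribute at most $M^{1/2}$. Put $k=m-\lambda_1\le\log_2M$. Each factor is at most $2k+1$, and $l-1\le\sqrt{2k}$. So the factors with $i\le15$ contribute at most $(2k+1)^{15\sqrt{2k}}=M^{o(1)}$. Hence $d/u_0\ge M^{1/2-o(1)}$, and criterion (i) holds.

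If $l=1$, the constituents of $V_\C$ are restrictions of spin or half-spin modules of $\mathrm{Spin}(m-1)$. For a lift $g$ of a 3-cycle, $g-g^{-1}$ is a nonzero bivector, and these bivectors span $\mathfrak{so}(m-1)$. So the image of $\mathrm{Spin}(m-1)$ preserves $V$, contains $N$, and is normalized by $G$. It is non-transitive, because its dimension is below $m^2<d-1$. This contradicts Lemma \ref{lem:conn}.

\subsection{Small groups of Lie type}

For each family below, $|N|\lesssim q^{\alpha_1}$, the group $N$ has an abelian subgroup of order at least $q^{\alpha_2}$ \citep[Table 3.3.1]{gls}, and $d\gtrsim q^{\alpha_3}$ (\citealp{ls}; \citealp[Table 5.3.A]{kl}).
\begin{center}
\begin{tabular}{lccccccccc}
\toprule
&$SL_2$&$SU_3$&$SU_4$&$Sp_4$&$G_2$&$F_4$, $q$ even&${}^2B_2$&${}^2G_2$&${}^2F_4$\\
\midrule
$\alpha_1$&3&8&15&10&14&52&5&7&26\\
$\alpha_2$&0&1&4&3&3&9&0&0&5\\
$\alpha_3$&1&2&3&2&3&11&3/2&2&11/2\\
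\bottomrule
\end{tabular}
\end{center}
In every column $\alpha_1-\alpha_2=4\alpha_3-1$. Since $|\Out N|\lesssim\log q$ and $q\to\infty$, criterion (i) holds for the abelian subgroup, with $u_0=1$.

\subsection{Linear, orthogonal and the remaining exceptional groups}

We use criterion (ii). Each $\Lambda$ below is a product of root subgroups and is stable under diagonal and field automorphisms. So it has at most six times as many conjugates under $G$ as under $N$. It acts faithfully on $V$, since the center of the simply connected group has order prime to $q$.

For $SL_m(q)$ with $m\ge3$, let $\Lambda\cong\F_q^{m-1}$ be the unipotent radical of the stabilizer of a point. It has $O(q^{m-1})$ conjugates. Its nontrivial characters form one orbit, so $k=q^{m-1}-1$.

For the orthogonal groups in dimension $m\ge7$, with $q$ odd if $m$ is odd, let $\Lambda\cong\F_q^{m-2}$ be the unipotent radical of the stabilizer of a singular point. It has $O(q^{m-2})$ conjugates. Its nontrivial characters correspond to nonzero vectors. Their orbits under $\Omega_{m-2}$ are the level sets of the quadratic form, so $k\gtrsim q^{m-3}$. Criterion (ii) holds in both cases.

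Now let the type be ${}^3D_4$, $E_6$, ${}^2E_6$, $E_7$, $E_8$, or $F_4$ with $q$ odd. We work with the roots of the ambient algebraic group and take fixed points of the Frobenius map. Let $\theta$ be the highest root. There is a unique simple root $\alpha$ not orthogonal to $\theta$. The roots $\theta$, $\alpha$ and $\theta'=\theta-\alpha$ are long and are fixed by the symmetries of the diagram. Give a root $\eta$ the \emph{type} $(\langle\eta,\theta^\vee\rangle,\langle\eta,\theta'^\vee\rangle)$, and call the sum of the two entries its \emph{degree}. The roots $\theta$ and $\theta'$ have types $(2,1)$ and $(1,2)$. Apart from these and their negatives, all entries lie in $\{0,\pm1\}$.

Let $2a$ be the number of roots with first entry $1$. The involution $\eta\mapsto\theta-\eta$ exchanges the types $(1,s)$ and $(1,1-s)$. So there are $a-1$ roots of type $(1,1)$ and $a-1$ of type $(1,0)$. The reflection in $\alpha$ exchanges $\theta$ and $\theta'$, so there are also $a-1$ of type $(0,1)$. Thus $3a-1$ roots have positive degree, and $a+1$ have degree at least two.

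The latter roots define a subgroup $\Lambda$ of order $q^{a+1}$. It is abelian, as no degree exceeds three. It is normalized by the parabolic subgroup defined by the roots of nonnegative degree, so it has $O(q^{3a-1})$ conjugates.

Let $Y\ge\Lambda$ be the group defined by the roots with positive first entry, and let $Z\cong\F_q$ be the root group of $\theta$. For the listed types, commutators define a nondegenerate alternating form on $Y/Z\cong\F_q^{2a}$ with values in $Z$ \citep[Section 4]{cks}. Choose a character $\chi$ of $\Lambda$ in $V_\C$ that is nontrivial on $Z$. By nondegeneracy, its $Y$-conjugates are all $q^a$ characters with the same restriction to $Z$. The torus elements $\theta^\vee(s)$, $s\in\F_q^\times$, act on $Z$ by $s^2$, and so produce at least $(q-1)/2$ different restrictions. Hence $k\ge q^a(q-1)/2$, and criterion (ii) holds.

\subsection{Symplectic and unitary groups}

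The remaining groups are the quotients of $Sp_{2m}(q)$ with $m\ge3$ and of $SU_m(q)$ with $m\ge5$. In both cases $d\gtrsim q^{m-1}$ \citep{ls}. Let $E$ be the natural module, with form $(\cdot,\cdot)$, over the field $\F_Q$. Here $Q=q$ in the symplectic case and $Q=q^2$ in the unitary case. Then $|E|=q^{2m}$, and the set $\mathcal I$ of nonzero isotropic vectors has size of order $q^{2m+1}/Q$.

By Witt's theorem, the group is transitive on $\mathcal I$. It is also transitive on the linearly independent pairs $v,w\in\mathcal I$ with any given value of $(v,w)$. (In the unitary case, $m\ge5$ leaves an anisotropic vector orthogonal to the pair, so determinants can be corrected.) Each of these sets of pairs has proportion $\gtrsim1/Q$ in $\mathcal I^2$.

\emph{The projections.} For $v\in\mathcal I$ and $s\in\F_q$, define the transvection $t_v(s)w=w+s\iota(w,v)v$. Here $\iota=1$ in the symplectic case, and $\iota$ is a fixed nonzero element of trace zero in the unitary case. Choose a nontrivial character $\psi$ of $\F_q$ that occurs in $V_\C$ under $t_v$. Let $P_v$ be the real projection onto the sum of the eigenspaces of $\psi$ and $\bar\psi$, and let $\tau d$ be its rank. Then $gP_vg^{-1}=P_{gv}$.

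Rescaling $v$ rescales $s$ by a square or by a norm. So along a line of $E$, the projection $P_v$ takes at least $(q-1)/4$ mutually orthogonal values, each equally often. In particular $\tau\le4/(q-1)$. All automorphisms of $N$ permute the groups $t_v(\F_q)$, and there are at most two rescaling classes of characters $\psi$. Thus the $G$-orbit of $P_v$ consists of one or two families $(P_v)_{v\in\mathcal I}$. Let $P$ be uniform on this orbit.

Let $E_0$ be a maximal totally isotropic subspace. The projections with $v\in E_0$ commute, so $\beta\gtrsim q^{-m}$ and $\beta d^2\to\infty$.

We also need $\tau<1$. For $v\in E_0$, the maps $t_v(s)-I$ have pairwise products zero, are linear in $s$, and are quadratic in $v$ over $\F_q$. So on a common eigenvector, $t_v(s)$ acts by $\psi(s\,\omega(v))$ for a quadratic form $\omega$ on $E_0$ over $\F_q$. As $\dim_{\F_q}E_0\ge3$, the Chevalley--Warning theorem gives a nontrivial zero of $\omega$. Hence $\tau<1$.

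If $\tau>1/2$, then $q\le8$, and we replace $P$ by $I-P$. In all cases we now have $0<\tau\le1/2$ and $\tau\lesssim1/q$. By Lemma \ref{lem:tests}(d), it remains to prove
\begin{equation}\label{eq:goal}
\E\xi^4\lesssim q^{2-2m}.
\end{equation}
Condition on the families of $P$ and $P'$. Write their traceless parts as $A_v$ and $A'_w$, where $v,w$ are independent and uniform in $\mathcal I$.

\emph{Dependent pairs.} The vectors $v,w$ are proportional with probability $O(Q^2q^{-2m-1})=O(q^{3-2m})$. Given this event, the mean of $\xi^4$ is $O(1/q)$. This is trivial for $q\le8$. For larger $q$, the two projections coincide with probability $O(1/q)$; otherwise they are orthogonal and $\xi=-\tau$. So dependent pairs contribute $O(q^{2-2m})$.

\emph{Independent pairs.} On these, $\xi$ depends only on $z=(v,w)$; call its value $\xi_z$. The sum $\sum_vA_v$ is symmetric and traceless, and it commutes with the irreducible group $N$. So it vanishes, and $\E\xi=0$. For a nontrivial additive character $\chi$ of $\F_Q$, the matrix $(\chi((v,w)))_{v,w\in E}$ has operator norm $|E|^{1/2}=q^m$. Since $\|A_v\|^2\le\tau d$, it follows that
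\[
\big|\E[\chi((v,w))\,\xi]\big|\le q^m/|\mathcal I|\lesssim Qq^{-m-1}.
\]
By Fourier inversion, the same bound holds for $\E[\mathbf 1\{(v,w)=z\}\xi]$. Removing the dependent pairs changes this by $O(Q^2q^{-2m-1})$, which is of no larger order. Dividing by the proportion of independent pairs with $(v,w)=z$ gives
\[
|\xi_z|\lesssim Q^2q^{-m-1}.
\]
Thus $\xi_z^4\lesssim q^{4-4m}$ in the symplectic case and $\xi_z^4\lesssim q^{12-4m}$ in the unitary case. Both are at most a constant times $q^{2-2m}$ in the stated ranges of $m$. This proves \eqref{eq:goal}, and with it the theorem. \qed

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

Let $\mathcal D$ consist of the prime powers and the degrees of the irreducible complex characters of finite quasisimple groups, leaving out the natural character of degree $m-1$ of each $A_m$. By \citet{lish}, these degrees have density zero. So $\mathcal E=\mathcal D\cup2\mathcal D$ has density zero.

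Suppose that $d$ is large and $\Delta_4(G)\le\epsilon/d$. Proposition \ref{prop:structure} gives $\dim G\le3$, and it remains to show that $d\in\mathcal E$. In case (E), this is \eqref{eq:pp}. In case (Q), either $d$ or $d/2$ is an irreducible character degree of $N$. So $d\in\mathcal E$ unless $N=A_{d+1}$ acts on its natural module. But then $G\le\{\pm I\}\times S_{d+1}$ permutes $d+1$ lines. The uniform measure on their unit vectors has $\Phi_4\ge1/(d+1)$, contrary to $\Delta_4\le\epsilon/d$. \qed

\section{Proof of Theorem \ref{thm:ex}}

Suppose that $-I\in G$, and that $T_j(\sigma_x)=T_j(\sigma)$ for all $x$ and all $j$ below an even integer $k$. Odd moments vanish, and $\Phi_j\le\Phi_k$ for even $j\ge k$. So \eqref{eq:frame} gives
\begin{equation}\label{eq:upper}
\rho(G)^2\lesssim\max_x\Phi_k(\sigma_x).
\end{equation}
By Schur's lemma, this applies with $k=4$ to every irreducible group containing $-I$.

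(i) Index the standard basis of $V$ by $\F_2^m$. For a binary self-dual code $\mathcal A$ of length $k$, define
\[
v_{\mathcal A}=\sum_{z\in\mathcal A\otimes\F_2^m}e_{z_1}\otimes\dots\otimes e_{z_k}.
\]
The symmetrizations of these tensors span the $\mathcal C_m$-invariant symmetric tensors of order $k$, and there are no harmonic invariants of degrees $1$ to $7$ \citep[Theorem 4.9 and Corollary 4.13]{nrs}. So \eqref{eq:upper} applies with $k=8$.

Fix an even $k\le16$. We have $\langle v_{\mathcal A},v_{\mathcal A'}\rangle=|\mathcal A\cap\mathcal A'|^m$, so the Gram matrix of all the $v_{\mathcal A}$ has bounded size and equals $d^{k/2}(I+O(1/d))$. The complement of an information set of a self-dual code is again an information set. Splitting the coordinates in this way, Cauchy--Schwarz gives $|\langle v_{\mathcal A},x^{\otimes k}\rangle|\le1$ for unit $x$. Now $T_k(\sigma_x)$ is the orthogonal projection of $x^{\otimes k}$ onto a subspace of the span of the $v_{\mathcal A}$. Therefore
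\begin{equation}\label{eq:cliff}
\Phi_k(\sigma_x)\lesssim d^{-k/2}.
\end{equation}
With $k=8$ we obtain $\rho(\mathcal C_m)^2\lesssim d^{-4}$, and Theorem \ref{thm:four} gives the reverse bound.

By Remark \ref{rem:trace}, $\tr(K;\mathcal C_m)=\sum_kb_k\int(\Phi_k(\sigma_x)-s_k)\,d\sigma(x)$. The terms with $k\ge16$ sum to $O(d^{-8})$ by \eqref{eq:cliff}. For $k<16$, the integral is the trace of $\langle x,y\rangle^k$ on the invariant harmonics of degrees $8\le j\le k$. These form a space of bounded dimension. By the Funk--Hecke formula, the eigenvalue in degree $j$ is $O(d^{-(k+j)/2})=O(d^{-8})$. This proves the trace bound.

(ii) Let $U\in O(a)$ be Haar-random and let $M$ have singular values $m_i$. Then $\tr(MU)$ has the law of $\sum_im_iU_{ii}$. Sign symmetry and Jensen's inequality give
\[
\E\tr(MU)^4\le3\,\E\Big(\sum_im_i^2U_{ii}^2\Big)^2\le9\|M\|^4/a^2 .
\]
We may take the unit matrix $x$ to be diagonal, with entries $x_i$. For an independent Haar-random $U'\in O(b)$, we have $\langle x,UxU'\rangle=\tr(MU)$ with $M=xU'x^\top$. Here $\|M\|^2=\sum_{i,j}x_i^2x_j^2(U'_{ij})^2$, so $\E\|M\|^4\le3/b^2$ by Jensen's inequality. Thus $\Phi_4(\sigma_x)\le27/d^2$, and \eqref{eq:upper} gives a gain of order at least $d^2$. The reverse bound follows from Theorem \ref{thm:two} for $d\ge6$ and from Lemma \ref{lem:small} for $d=4$.

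(iii) Averaging first over the signs and then over a uniform permutation $\pi$,
\[
\Phi_4(\sigma_x)\le3\,\E\Big(\sum_ix_i^2x_{\pi(i)}^2\Big)^2\le3\,\E\sum_ix_i^2x_{\pi(i)}^2=\frac3d .
\]
So $\rho^2\lesssim1/d$ by \eqref{eq:upper}. The orbit $\{\pm e_i\}$ has $\Phi_4-s_4=(d-1)/(d(d+2))$, which gives the reverse bound. \qed

\end{document}
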